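# The breakdown point of Laguerre-enriched quantile regression under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enriched asymmetric Laplace likelihood extends quantile regression to censored data by multiplying each half of the asymmetric Laplace density by a squared Laguerre polynomial. We ask how much of the robustness of regression quantiles survives, in the homoscedastic model with a copula for the censoring. Under light censoring there is a sharp threshold. If one polynomial has more than four times as many coefficients as the other, a single outlying response destroys the estimated regression coefficients. Otherwise, a number of outliers of order $n/(\log n)^2$ is tolerated. This order is exact for equal positive degrees, and for degrees selected by AIC. We also show that one very early failure, even when it leaves the coefficients bounded, changes their target: under the independence copula, they then solve the estimating equation for a quantile of the cumulative incidence function.

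**Key words:** Breakdown point, Quantile regression, Dependent censoring, Copulas, Laguerre polynomials

## 1 Introduction

Resistance to outlying responses is a standard reason for using quantile regression. The estimator of Koenker and Bassett (1978) maximises an asymmetric Laplace (AL) likelihood, and in a regular design it stays bounded when a positive fraction of the responses is changed arbitrarily. Under censoring, the AL likelihood is no longer consistent for the quantile. Kreiss and Van Keilegom therefore introduced the enriched asymmetric Laplace (EAL) family. D'Haen, Van Keilegom and Verhasselt (2024), henceforth DVV, combined it with a parametric copula to allow for dependent censoring, and list robustness among the advantages of their approach.

Whether the enriched estimator is robust does not seem to have been examined. One remote observation makes the estimated scale explode, but that is also true of the AL likelihood, where the regression coefficients are unaffected. They are protected by the peak of the AL density, which holds the regression line at the bulk of the data. An EAL density has a kink at the same place, but it need not have its peak there, and it may have zeros.

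We determine what these two features cost. Let $\tilde m$ and $m$ be the degrees of the left and right polynomials. With at least one covariate and light censoring, the number of responses needed to make the regression coefficients diverge is as follows.

| Degrees | Number of outliers needed |
|---|---|
| $\tilde m=m=0$ (no enrichment) | of order $n$ |
| $1\le \tilde m\le m$ and $m+1\le4(\tilde m+1)$ | of order $n/(\log n)^2$ |
| selected by AIC from $\{0,\dots,M\}^2$, $M\ge1$ | of order $n/(\log n)^2$ |
| $m+1>4(\tilde m+1)$ or $\tilde m+1>4(m+1)$ | $1$ |

The procedure of DVV thus has asymptotic breakdown point zero, although it approaches zero very slowly. The factor four comes from an extremal problem for Laguerre polynomials. The logarithm comes from the zeros of its solution.

Section 2 reviews related work and Section 3 fixes the notation. Section 4 states the breakdown results, and Section 5 describes the effect of one early failure. Section 6 concludes. All proofs are in the two appendices.

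## 2 Related literature

### 2.1 Laplace likelihoods under censoring

Bottai and Zhang (2010) proposed the censored AL likelihood, and Koenker (2011) showed its inconsistency. The EAL family uses squared polynomials in the manner of Gallant and Nychka (1987), while keeping a prescribed quantile at zero. Building on Czado and Van Keilegom (2023), DVV prove identifiability and asymptotic normality under a correct model with fixed degrees. In practice they impose continuity of the density and select both degrees by AIC, with default upper bound four.

DVV target the *net* quantile, which is that of the latent survival time. Peng and Fine (2009) study the *crude* quantile, defined through the cumulative incidence function. Section 5 shows that one observation can move the estimator from the first target to the second.

### 2.2 Robustness

We use the replacement breakdown point of Donoho and Huber (1983), with the covariates held fixed. For least absolute deviations and related M-estimators, it has been studied by He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999). Hennig (2004) showed that a flexible likelihood, in his case that of a location–scale mixture, can be very fragile.

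For other extensions of the AL likelihood, Han, Kobayashi and Sugasawa (2026) construct robust Bayesian procedures. Rawat, Yadav and Prajapati (2026) note that extra shape parameters can shift the quantile level being estimated. We know of no breakdown result for the EAL likelihood, with or without censoring.

## 3 The model and notation

### 3.1 Model formulation

Let $T$ and $C$ be the logarithmic survival and censoring times. The data are $(y_i,x_i,\delta_i)$, $i=1,\dots,n$, where $y_i$ is the observed minimum, $\delta_i=1$ indicates a failure, and $x_i=(1,\tilde x_i)\in\mathbb R^{1+p}$. There are $n_u$ failures and $n_c$ censored observations. We consider the homoscedastic model of DVV,
$$T=X^\top\beta+\sigma\epsilon_T,\qquad C=X^\top\alpha+\sigma_C\epsilon_C ,$$
where $\epsilon_C$ is standard normal, and the errors are independent of $X$ with copula density $\chi_\theta$, $\theta\in\Theta$.

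Fix $\lambda\in(0,1)$ and put $\rho(e)=e(\lambda-I(e<0))$. Let $L_0,L_1,\dots$ be the Laguerre polynomials, orthonormal for the norm $\|P\|^2=\int_0^\infty P(t)^2e^{-t}dt$. Take polynomials $P,\tilde P$ of degrees at most $m,\tilde m$, with
$$\|P\|=\|\tilde P\|=1,\qquad P(0)=\tilde P(0)\ge0 .$$
Write $g(t)=P(t)^2e^{-t}$ and $\tilde g(t)=\tilde P(t)^2e^{-t}$. The density of $\epsilon_T$ is
$$f(e)=\lambda(1-\lambda)\begin{cases}g(\rho(e)),&e\ge0,\\ \tilde g(\rho(e)),&e\le0.\end{cases}$$
Such densities are called *admissible*. They are the continuous EAL densities of DVV, with the coefficient of $L_0$ also allowed to vanish, so that the family is compact. The distribution function $F=1-S$ satisfies $F(0)=\lambda$.

Put $e_i=(y_i-x_i^\top\beta)/\sigma$, $z_i=(y_i-x_i^\top\alpha)/\sigma_C$ and $v_i=\Phi(z_i)$. The log-likelihood of DVV can be written as
$$\ell=\sum_{\delta_i=1}\Big\{\log\frac{f(e_i)}{\sigma}+\log(1-v_i)\Big\}+\sum_{\delta_i=0}\Big\{\log S(e_i)+\log\frac{\Phi'(z_i)}{\sigma_C}\Big\}+\sum_{i=1}^n\kappa_i(F(e_i)),$$
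where
$$\kappa_i(u)=\log\frac{\int_{v_i}^1\chi_\theta(u,w)\,dw}{1-v_i}\quad(\delta_i=1),\qquad \kappa_i(u)=\log\frac{\int_u^1\chi_\theta(w,v_i)\,dw}{1-u}\quad(\delta_i=0).$$
The terms $\kappa_i$ vanish under the independence copula. For a sample without censoring we put $v_i=0$, which gives the uncensored likelihood.

Hats denote any global maximiser of $\ell$ over $\beta,\alpha\in\mathbb R^{1+p}$, $\sigma,\sigma_C>0$, $\theta\in\Theta$ and admissible $f$. We abbreviate $\eta=(\theta,\alpha,\sigma_C)$.

### 3.2 Contamination and breakdown

A *replacement* changes $(y_i,\delta_i)$ arbitrarily and keeps $x_i$. Let $k^*$ be the smallest $k\ge1$ such that the maximisers $\hat\beta$, over all samples obtained by $k$ replacements, form an unbounded set. The breakdown point is $k^*/n$. The numbers $n_u$, $n_c$ and $R=\max_i|y_i|$ refer to the original sample.

Set
$$M=\max(m,\tilde m),\qquad \nu=\min(m,\tilde m)+1,\qquad f_0=\lambda(1-\lambda)\nu .$$
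We call the degrees *balanced* if $M+1\le4\nu$.

## 4 Breakdown

### 4.1 Assumptions and breakdown statements

- **(A1)** $\Theta$ is compact. The density $\chi_\theta(u,v)$ is positive, and it and its derivatives in $(u,v)$ are continuous on $\Theta\times[0,1]^2$.
- **(A2)** $\|x_i\|\le B$ for all $i$, and $\sum_{\delta_i=1}|x_i^\top b|\ge d_0n\|b\|$ for all $b$, where $d_0>0$.
- **(A3)** Either $n_c=0$, or the censored points $(\tilde x_i,y_i)$ do not lie in one hyperplane.

Throughout, $c$, $K$, $c_j$ and $n_0$ are positive constants depending only on $\lambda$, $p$, $B$, $d_0$, the degrees and the copula family. The values of $c$ and $K$ may change from line to line.

**Theorem 4.1.** *Assume (A1)–(A3) and $n\ge n_0$.*

*(i) If the degrees are not balanced and $n_c\le c_1n$, then $k^*=1$.*

*(ii) If the degrees are balanced and $n_c\le c_1n$, then $\|\hat\beta\|\le KR$ after any $k\le c_2n/(\log n)^2$ replacements. If $m=\tilde m=0$, this holds for $k\le c_2n$.*

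*(iii) If $p\ge1$ and $1\le\tilde m\le m$, then $k^*\le c_3n/(\log n)^2$. The same holds for $1\le m<\tilde m$ if $n_c=0$ or the independence copula is used.*

By the *AIC estimator* we mean the maximiser of $\ell$ minus the number of parameters, with $(\tilde m,m)$ ranging over $\{0,\dots,M\}^2$.

**Corollary 4.1.** *Assume (A1)–(A3), $p\ge1$, $M\ge1$, $n\ge n_0$ and $n_c\le c_1n$. The breakdown point of the AIC estimator satisfies*
$$\frac{c_2}{(\log n)^2}\le\frac{k^*}{n}\le\frac{c_3}{(\log n)^2}.$$

### 4.2 Discussion on the assumptions

Assumption (A1) covers the independence copula and the Frank family over any bounded parameter range, so the dependence need not be weak. Frank is the family selected in the data application of DVV. The Clayton and Gumbel families are not covered. Assumption (A2) excludes leverage points, against which ordinary regression quantiles are not robust either. Assumption (A3) ensures that the censoring parameters can be estimated.

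Part (iii) needs no light censoring. For part (ii), some bound on the censoring fraction is necessary, as Remark 5.1 shows.

**Remark 4.1 (the factor four).** When $\hat\sigma$ is huge, the uncontaminated residuals collapse to one point, which the likelihood places where the density can be highest. Continuity limits the height at the kink to $f_0$. A greater height is available elsewhere exactly when the degrees are not balanced (Lemma A1.1). In the default grid of DVV, the unbalanced pairs are $(0,4)$ and $(4,0)$.

**Remark 4.2 (the logarithm).** The polynomial of positive degree that attains $f_0$ has positive zeros, and the likelihood pushes residuals away from a zero. One can hold $k$ outliers in a window of width about $\sqrt{k/n}$ around it. If those on one side have large covariate values and those on the other side have small ones, their effects on the slope add up to a harmonic sum of order $\sqrt{nk}\log k$. The peak resists with a force of order $n$. Lemma A1.2 shows that no configuration does better.

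## 5 A single early failure

Boundedness of $\hat\beta$ does not mean that it estimates the intended quantity. Let $\hat Q(\tau|x)=x^\top\hat\beta+\hat\sigma\hat F^{-1}(\tau)$ be the fitted quantile at level $\tau$.

**Theorem 5.1.** *Assume (A1)–(A3) and $n\ge n_0$. Replace one failure by a failure at logarithmic time $-L$, and let $L\to\infty$.*

*(i) For any degrees and any $\tau<\tau'$, we have $\hat Q(\tau'|x)-\hat Q(\tau|x)\to\infty$. Hence, whenever $\hat\beta$ stays bounded, the fitted quantiles at all levels other than $\lambda$ diverge.*

*(ii) Let $m=\tilde m$, and suppose that no equation $y=x^\top\beta$ is satisfied by more than $p+1$ failures. Along any sequence on which $\hat\beta$ stays bounded, eventually*
$$\Big\|\sum_{i=1}^n x_i\big\{I(y_i\le x_i^\top\hat\beta,\ \delta_i=1)-\lambda+\lambda(1-\lambda)\kappa_i'(\lambda)\big\}\Big\|\le K, \tag{5.1}$$
*where $\kappa_i$ is evaluated at $\hat\eta$.*

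By Theorem 4.1(ii), the boundedness required in (ii) holds when $n_c\le c_1n$.

The degree does not appear in the sum in (5.1). Under the independence copula, (5.1) is, up to a bounded error, the estimating equation of Peng and Fine (2009) for the crude quantile, with censoring as the competing risk. In other words, censored subjects are treated as if they would never fail.

**Remark 5.1.** Take the independence copula in Theorem 5.1(ii), and suppose that $n_u<\lambda n-K$. The first coordinate of (5.1) then cannot hold, so $k^*=1$. Heavy censoring of this kind occurs in practice: the liver transplant data of DVV contain about 23% failures, and their independence fit uses $\lambda=0.5$.

## 6 Concluding remarks

In the presence of covariates, the Laguerre enrichment selected by AIC lowers the breakdown point from a constant to the order $(\log n)^{-2}$. The protection that remains concerns only the level $\lambda$. Other levels obtained from the same fit by shifting, as DVV recommend for computational reasons, are destroyed by one observation.

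The results concern the global maximiser in the homoscedastic model with fixed $\lambda$, and the constants have not been evaluated. For balanced degrees, Theorem 4.1 gives only the lower bound in three cases: when $p=0$, when exactly one degree is zero, and when $\tilde m>m$ with a dependent copula and censored data. The exact order in those cases remains open, as does the heteroscedastic model with variable $\lambda$.

## A1 Appendix: Auxiliary lemmata

The first lemma rests on the invariance of the space $\{P(t)e^{-t/2}\}$ under translation. Its first inequality is the usual Christoffel function bound.

**Lemma A1.1.** *Let $P$ have norm one and degree at most $N-1$. Put $g(t)=P(t)^2e^{-t}$, $H(t)=g(t)/\int_t^\infty g$ and $H_N=N(N^2-1)/(4N^2-1)$.*

*(i) For $t\ge0$ we have $g\le H\le N$ and, where $g>0$,*
$$\Big|\frac{g'}{g}+N\Big|\le\Big\{\frac{(N^2-1)(N-H)}{3H}\Big\}^{1/2}. \tag{A1.1}$$
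*The right-hand side is less than $N$ if and only if $H>H_N$.*

*(ii) Every admissible $f$ has $f(0)\le f_0$, and this value is attained. For balanced degrees, $\nu>H_{M+1}$ and $f(e)<f_0$ for all $e\ne0$. For unbalanced degrees, some admissible $f$ has $f(0)=f_0<\sup f$.*

*Proof.* (i) Since $\int_t^\infty g\le1$, we have $g\le H$. The polynomial
$$q(u)=P(t+u)e^{-t/2}\Big(\int_t^\infty g\Big)^{-1/2}$$
has norm one, and satisfies $q(0)^2=H$ and $2q'(0)/q(0)-1=g'/g$. Write $q=\sum_{j<N}\phi_jL_j$. As $L_j(0)=1$ and $L_j'(0)=-j$,
$$q(0)=\sum_j\phi_j,\qquad \frac{g'}{g}+N=-\frac{\sum_j(2j-N+1)\phi_j}{q(0)} .$$
The first identity gives $H\le N$. The vector $(2j-N+1)_j$ is orthogonal to $(1,\dots,1)$ and has squared length $N(N^2-1)/3$. The component of $\phi$ orthogonal to $(1,\dots,1)$ has squared length $1-H/N$. The Cauchy–Schwarz inequality gives (A1.1), and the last claim is a rearrangement.

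For $N\ge2$ and $t=0$, this argument also shows that equality can be attained, with either sign, for every prescribed $g(0)\in(0,N]$.

(ii) The statement on $f(0)$ follows by applying (i) to the side of lower degree. Now take $N=M+1$. For $N\ge2$,
$$0<\frac N4-H_N=\frac{3N}{4(4N^2-1)}<\frac14,$$
and $H_1=0$. As $\nu$ is a positive integer, $\nu>H_N$ if $N\le4\nu$, and $\nu<H_N$ otherwise.

In the balanced case, $g$ and $\tilde g$ are strictly decreasing wherever they exceed $H_N$. A value of at least $\nu$ at some $t>0$ would therefore force a value above $\nu$ at zero, which is impossible. In the unbalanced case, the equality case of (A1.1) gives a polynomial on the side of higher degree whose weighted square starts at $\nu$ with positive slope. ∎

The next lemma is a weak-type estimate in the spirit of Loomis (1946). Its proof uses the Poisson formula for the half-plane.

**Lemma A1.2.** *Let $a_1,\dots,a_J\in\mathbb C$ and $A\ge4J$. Suppose that*
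$$\sum_j\log|1-h^2a_j^2|\le Ah^2\qquad(0\le h\le1/2).$$
*Then $\sum_j|a_j|\le K\sqrt{AJ}\,(1+\log J)$, with an absolute constant $K$.*

*Proof.* Multiply all $a_j$ by $\sqrt{J/A}$. The function $U(h)=\sum_j\log|1-h^2a_j^2|$ then satisfies $U(h)\le Jh^2$ on $[0,1]$, and we must show that $\sum_j|a_j|\le KJ(1+\log J)$.

For every complex $a$,
$$\int_{-1}^1\log|1+ha|\,dh\ge2\log(1+|a|)-K .$$
This is clear for $|a|\le1/2$. Otherwise, factor out $a$ and use $\int_{-1}^1\log|h+w|\,dh\ge-2$. Integrating $U$ over $[0,1]$ thus gives $\sum_j\log(1+|a_j|)\le KJ$. Consequently $U(h)\le KJ(1+\log h)$ for $h\ge1$.

If $W$ is standard Cauchy, the Poisson formula gives
$$E\log|W-w|=\tfrac12\log\{(\operatorname{Re}w)^2+(1+|\operatorname{Im}w|)^2\}\ge\tfrac12\log(1+|w|^2).$$
Hence, for every $s>0$,
$$\sum_j\log(1+s^2|a_j|^2)\le E\,U(s|W|)\le\frac{2s}\pi\Big\{J+KJ\int_1^\infty\frac{1+\log h}{h^2}\,dh\Big\}\le KJs .$$
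Order the $|a_j|$ decreasingly and take $s=1/|a_j|$ when $a_j\neq0$. The left-hand side is at least $j\log2$, so $|a_j|\le KJ/j$. Summing over $j$ completes the proof. ∎

**Lemma A1.3.** *Under (A1), the functions $\kappa_i,\kappa_i',\kappa_i''$ are bounded by $K$. At any maximiser for a sample with $n_c'$ censored observations,*
$$\sum_i\sup_u|\kappa_i'(u)|\le K\sqrt{nn_c'} .$$

*Proof.* Each $\kappa_i$ is the logarithm of an average of $\chi_\theta$, which gives the first claim. For a failure, $\kappa_i\equiv0$ when $v_i=0$, so $|\kappa_i'|\le Kv_i$. It therefore suffices to bound $\sum_{\delta_i=1}v_i$ when $n_c'>0$.

For a failure, the derivative of its contribution with respect to $z_i$ is $-w_i$, where $w_i$ lies between two positive multiples of $\Phi'(z_i)/(1-\Phi(z_i))$. In particular, $v_i\le Kw_i$ and $-z_iw_i\le K$. For a censored observation, the derivative is $-z_i+O(\Phi'(z_i))$.

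The score equation for $\sigma_C$ now gives $\sum_{\delta_i=0}z_i^2\le Kn$. The one for the intercept of $\alpha$ gives
$$\sum_{\delta_i=1}w_i\le\sum_{\delta_i=0}|z_i|+Kn_c'\le K\sqrt{nn_c'} .\qquad∎$$

**Lemma A1.4.** *Assume (A1)–(A3). Replace between $1$ and $d_0n/(2B)$ failures by failures at $-L\tau_j$, with fixed $\tau_j>0$. For large $L$, maximisers exist. As $L\to\infty$, $\hat\sigma/L$ stays in a compact subset of $(0,\infty)$ and, if $n_c>0$, $\hat\eta$ stays in a compact subset of its parameter space.*

*Proof.* Here $c'$ and $K'$ may depend on the sample and the $\tau_j$. By (A2), $\sum_{\delta_i=1}|y_i-x_i^\top\beta|\ge c'(L+\|\beta\|)$ for large $L$. Since $f(e)\le K\exp(-\rho(e)/2)$,
$$\ell+n_u\log L\le K'+n_u\log\frac L\sigma-c'\frac{L+\|\beta\|}{\sigma}+\sum_{\delta_i=0}\log\frac{\Phi'(z_i)}{\sigma_C}.$$
On the other hand, $\ell+n_u\log L\ge-K'$ at $\beta=0$, $\sigma=L$, $P=\tilde P=1$ and any fixed $\eta$. By (A3), the last sum has compact upper level sets in $(\alpha,\sigma_C)$. The claims follow by upper semicontinuity of $\ell$. ∎

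For an arbitrary contamination with $k\ge1$ replacements, put $\varepsilon=(n_c+k)/n$ and $b=\hat\beta/\hat\sigma$. Let $G$ be the set of failures that were not replaced, and let $\hat e_i$ be the fitted residuals. For small $\varepsilon$, we have $|G|\ge n/2$ and
$$\sum_{i\in G}|x_i^\top b|\ge d_0n\|b\|/2 . \tag{A1.2}$$

**Lemma A1.5.** *Assume (A1)–(A2). Fix an admissible $f^\dagger$ and a point $e^\dagger$ with $f^\dagger(0)>0$ and $f^\dagger(e^\dagger)>0$. With constants that may also depend on this choice, the following holds for $\varepsilon\le c$.*

*(i) $\|\hat\beta\|\le K(\hat\sigma+R)$.*

*(ii) If $R/\hat\sigma\le c$, then*
$$\frac1{|G|}\sum_{i\in G}\log\hat f(\hat e_i)\ge\log f^\dagger(e^\dagger)-K\Big(\sqrt\varepsilon+\frac R{\hat\sigma}\Big).$$

*Proof.* Let $0<\zeta\le1/4$ and let $h$ be uniform on $[\zeta,2\zeta]$. We compare the maximiser with the random parameter having density $f^\dagger$, scale $\hat\sigma/(1-h)$, coefficients $(-\hat\sigma e^\dagger,0,\dots,0)$, and the same $\hat\eta$. Its residuals are $(1-h)(e^\dagger+y_i/\hat\sigma)$.

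Polynomials of norm one are bounded by $K(1+t)^M$. Hence
$$\log\hat f(e)\le-(1-\zeta)\rho(e)+K\log(1/\zeta).$$
In the other direction,
$$E\log f^\dagger((1-h)e)\ge-(1-\zeta)\rho(e)-K\log(1/\zeta).$$
To see this, factor each polynomial of $f^\dagger$ into terms $1-t/r$. If $t\le|r|/2$, then $|1-(1-h)t/r|\ge1/2$. Otherwise this modulus is at least $|h-h'|/2$ for some complex $h'$, and its logarithm has mean at least $\log\zeta-K$.

Both bounds also hold for survival functions, with $\rho(e)$ replaced by $\lambda\max(e,0)$. Indeed, $S\ge1-\lambda$ for $e\le0$, whereas for $e>0$ and $t=\lambda e$,
$$S(e)=(1-\lambda)e^{-t}V(t),\qquad V(t)=\int_0^\infty P(t+u)^2e^{-u}du, \tag{A1.3}$$
and $V$ is a positive polynomial.

The numbers $\hat e_i$ and $e^\dagger+y_i/\hat\sigma$ differ by at most $|e^\dagger|+B\|b\|$. Each of the at most $\varepsilon n$ observations outside $G$ therefore loses at most $K\{\log(1/\zeta)+\|b\|\}$ on average in the comparison. By Lemma A1.3, the terms $\kappa_i$ lose at most $Kn\sqrt\varepsilon$ in total.

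Take $\zeta=1/4$. The same two bounds show that each $i\in G$ gains at least $c|x_i^\top b|-K(1+R/\hat\sigma)$. The total gain cannot be positive, so (A1.2) gives $\|b\|\le K(1+R/\hat\sigma)$. This is (i).

For (ii), take $\zeta=\varepsilon$, and note that now $\|b\|\le K$. As $\log f^\dagger$ is Lipschitz near $e^\dagger$, each $i\in G$ gains at least
$$\log f^\dagger(e^\dagger)-\log\hat f(\hat e_i)-K(\varepsilon+R/\hat\sigma).$$
Summing and using $\varepsilon\log(1/\varepsilon)\le K\sqrt\varepsilon$ gives the result. ∎

## A2 Appendix: Proofs of the main results

### A2.1 Proof of Theorem 4.1(i)

Replace one failure by a failure at $-L$. By Lemma A1.4, $\hat\sigma\to\infty$. By Lemma A1.1(ii), we can apply Lemma A1.5 with $f^\dagger(e^\dagger)>f_0$. For small $c_1$ and large $n_0$, the average of $\log\hat f(\hat e_i)$ over $G$ then exceeds $\log f_0+c$ for all large $L$.

Suppose that $\hat\beta$ stayed bounded along a sequence. Then $\hat e_i\to0$ for $i\in G$. The admissible densities are equicontinuous and satisfy $f(0)\le f_0$, so the upper limit of this average would be at most $\log f_0$. This is a contradiction. ∎

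### A2.2 Proof of Theorem 4.1(ii)

Let $r_0$ be a small constant, chosen below. If $\hat\sigma\le R/r_0$, the claim follows from Lemma A1.5(i). We therefore assume that $R/\hat\sigma<r_0$.

**Step 1: the original observations lie near a peak.** Fix a small $\xi>0$. By Lemma A1.1(ii) and compactness, there is a $\gamma>0$ such that
$$\log f(e)\le\log f_0-\gamma\quad\text{whenever }|e|>\xi\text{ or }P(0)^2<\nu-\xi .$$
Apply Lemma A1.5(ii) with $e^\dagger=0$ and $f^\dagger(0)=f_0$. If $\varepsilon$ and $r_0$ are small in terms of $\xi$, then $\hat P(0)^2\ge\nu-\xi$, and at most $\xi n$ indices in $G$ have $|\hat e_i|>\xi$. By (A1.2),
$$d_0\|b\|/2\le\xi+r_0+\xi B\|b\| .$$
Thus every unreplaced observation has $|\hat e_i|\le K(\xi+r_0)$.

We now fix $\xi$ and $r_0$ so small that the fitted $g$ and $\tilde g$ exceed $(\nu+H_{M+1})/2$ on an interval $[0,t_0]$ containing all the corresponding values $2\rho(\hat e_i)$. On this interval, (A1.1) gives
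$$-K\le g'/g\le-c,\qquad-K\le\tilde g'/\tilde g\le-c . \tag{A2.1}$$
Moreover, $\hat P(0)^2\ge\nu/2$, so all complex roots of the two fitted polynomials have modulus at least $c$.

**Step 2: the outliers cannot crowd the zeros.** Let $\ell(h)$ be the log-likelihood with $\hat\sigma$ changed to $\hat\sigma/(1+h)$ and all other parameters fixed. For $0\le h\le1/2$, optimality gives
$$\ell(h)+\ell(-h)-2\ell(0)\le0 .$$
The following terms contribute at least $-Kh^2$ each to this second difference:

- the terms $-\log\sigma$;
- the terms $\log f$ and $\log S$ of unreplaced observations, by Step 1;
- all terms $\kappa_i$, and the terms $\log S$ with $\hat e_i\le0$, because $ef(e)$ and $e^2f'(e)$ are uniformly bounded.

Every remaining term belongs to a replaced observation. With $t=\rho(\hat e_i)$, it equals a constant, minus $t$, plus the logarithm of a polynomial in $t$. This polynomial is $P^2$, $\tilde P^2$ or the $V$ of (A1.3). The linear part cancels in the second difference. Each complex root $r$ of the polynomial contributes $\log|1-h^2a^2|$, where $a=t/(t-r)$.

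There are at most $2Mk$ such numbers $a$, counted with multiplicity, and $\sum_a\log|1-h^2a^2|\le Knh^2$. Lemma A1.2 gives
$$\sum_a|a|\le K\sqrt{nk}\,(1+\log k).$$
For a root of $P$ or $\tilde P$, we have $1/|t-r|=|a-1|/|r|\le K(1+|a|)$. Therefore
$$\sum_{\text{replaced},\ \delta_i=1}|(\log\hat f)'(\hat e_i)|\le K\sqrt{nk}\,(1+\log k), \tag{A2.2}$$
where either one-sided derivative may be used at zero.

**Step 3: shrinking $\hat\beta$.** Change $\hat\beta$ to $(1-s)\hat\beta$, so that $\hat e_i$ becomes $\hat e_i+s\,x_i^\top b$. The right derivative of $\ell$ at $s=0$ is at most zero.

For $i\in G$ with $|x_i^\top\hat\beta|>R$, the residual moves towards zero. For the other $i\in G$, we have $|x_i^\top b|\le R/\hat\sigma$. In both cases, (A2.1) shows that the derivative of $\log\hat f(\hat e_i)$ is at least $c|x_i^\top b|-KR/\hat\sigma$.

The hazard $f/S$ is bounded by Lemma A1.1(i), so the censored terms $\log S$ contribute at least $-Kn\varepsilon\|b\|$. The terms $\kappa_i$ are controlled by Lemma A1.3, and the replaced failures by (A2.2). Together with (A1.2), this gives
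$$cn\|b\|\le\frac{KnR}{\hat\sigma}+K\|b\|\big\{n\sqrt\varepsilon+\sqrt{nk}\,(1+\log k)\big\}.$$
For small $c_1$ and $c_2$, the last term is at most half the left-hand side. Hence $\|\hat\beta\|\le KR$.

If $M=0$, there are no roots and the sum in (A2.2) is at most $k$. The argument then works for $k\le c_2n$. ∎

### A2.3 Proof of Theorem 4.1(iii)

First let $1\le\tilde m\le m$, so that $\nu=\tilde m+1$. Put
$$P^*=\nu^{-1/2}\sum_{j\le\tilde m}L_j .$$
This is a multiple of the generalised Laguerre polynomial $L^{(1)}_{\tilde m}$, which has $\tilde m$ simple positive zeros (Szegő, 1975, formula (5.1.13) and Theorem 3.3.1). Let $r$ be one of them.

Choose large constants $A$ and then $D$. Let $k$ be the smallest even integer above $Dn/(\log n)^2$, and put
$$h=A\sqrt{k/n},\qquad\tau_0=n_u,\qquad\tau_j=r+h\,\frac{2j-k-1}{k}\quad(1\le j\le k).$$
We take $n_0$ large enough for $h$ to be small. The constants $c,K$ below do not depend on $A$ or $D$.

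We replace $k+1$ failures by failures at $-L\tau_j/(1-\lambda)$. Which observations receive these values is decided in Step 2.

**Step 1: the problem with the kink at the bulk.** Suppose that $L\to\infty$, $\beta/L\to0$ and $L/\sigma\to s>0$, and that the remaining parameters converge. The unreplaced residuals tend to zero, where $F=\lambda$. The replaced observations have $v_i\to0$, so their censoring and copula terms vanish. Therefore
$$\ell+n_u\log L\to\Psi(s,\tilde P)+\Xi(\eta), \tag{A2.3}$$
where $\Xi$ is finite and depends on neither $s$ nor the polynomials, and
$$\Psi(s,\tilde P)=n_u\log s+(n_u-k-1)\log\tilde P(0)^2+\sum_{j=0}^k\big\{\log\tilde P(s\tau_j)^2-s\tau_j\big\}.$$
The function $\Psi$ does not depend on which failures are replaced. Every $\tilde P$ of norm one with $\tilde P(0)\ge0$ is available, since we may take $P=\tilde P$.

Let $d=|s-1|+\|\tilde P-P^*\|$ and $\Psi_0=-n_u+(n_u-k-1)\log\nu$. We have $\tilde P(0)=\sqrt\nu\,(1-\|\tilde P-P^*\|^2/2)$, and $n_u\ge d_0n$ by (A2). Hence
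$$n_u(\log s-s)+(n_u-k-1)\log\tilde P(0)^2\le\Psi_0-cn\min(d,d^2). \tag{A2.4}$$
For $1\le j\le k$, we have $|\tilde P(s\tau_j)|\le Kh(1+d/h)^{M+1}$. Also $\log\tilde P(sn_u)^2\le K\log n+K\log(1+d)$. As $k\ge\log n$, it follows that
$$\Psi(s,\tilde P)\le\Psi_0+2k\log h-cn\min(d,d^2)+Kk(1+d/h).$$
On the other hand, $\sum_{j=1}^k\log|\tau_j-r|\ge k\log h-Kk$, so
$$\Psi(1,P^*)\ge\Psi_0+2k\log h-Kk .$$

Fix a maximiser $(s,\tilde P)$ of $\Psi$. It satisfies $n\min(d,d^2)\le Kk(1+d/h)$. For large $A$, this excludes $d\ge1$ and yields $d\le Kh/A$. We fix $A$ so large that $\tau\mapsto\tilde P(s\tau)$ has a simple real zero $\hat r$ with $|\hat r-r|\le h/2$. Its other zeros are at distance at least $c$ from all the $\tau_j$, and $\hat r$ is not one of the $\tau_j$ because $\Psi$ is finite.

**Step 2: tilting the regression line.** Let $\mu$ be the mean of the first covariate $x_{i1}$ over the failures. By (A2), the positive and negative parts of $x_{i1}-\mu$ each sum to at least $d_0n/2$ over the failures. These parts are bounded by $2B$. So at least $cn$ failures have $x_{i1}-\mu\ge d_0/4$, and at least $cn$ have $x_{i1}-\mu\le-d_0/4$.

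Assign the values $\tau_j>\hat r$ to failures of the first group, and the values $\tau_j<\hat r$ to failures of the second.

Fix any $\eta$, and take $\sigma=L/s$, $P=\tilde P$ and $x_i^\top\beta=\sigma w(x_{i1}-\mu)$, with $w\ge0$ small. As $L\to\infty$, $\ell+n_u\log L$ has a limit $\Lambda(w)$, with $\Lambda(0)=\max\Psi+\Xi(\eta)$. In this limit, the argument of $\tilde g$ for a replaced observation is
$$s\tau_j+(1-\lambda)w(x_{i1}-\mu).$$
By our assignment, each such argument moves away from the zero $s\hat r$. All other contributions to the right derivative $\Lambda'(0)$ total at least $-Kn$, because $\tilde P(0)\ge c$ and $|\kappa_i'|\le K$.

The points $\tau_1,\dots,\tau_k$ have spacing $2h/k$, and $\hat r$ lies in their middle half. Therefore
$$\Lambda'(0)\ge c\sum_{j=1}^k\frac1{|\tau_j-\hat r|}-Kn\ge\frac{c\,k\log k}{h}-Kn\ge\Big(\frac{c\sqrt D}{A}-K\Big)n .$$
This is positive for large $D$. Thus, for every $\eta$, some $w>0$ gives $\Lambda(w)>\max\Psi+\Xi(\eta)$.

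**Step 3: conclusion.** Suppose that $\hat\beta$ stays bounded along a sequence $L\to\infty$. By Lemma A1.4, we may assume that $L/\hat\sigma$, the polynomials and $\hat\eta$ converge. Let $\eta$ be the limit of $\hat\eta$. By (A2.3), the maximum of $\ell+n_u\log L$ has upper limit at most $\max\Psi+\Xi(\eta)$. This contradicts Step 2, so $k^*\le k+1$.

Finally, let $1\le m<\tilde m$, with no censoring or with the independence copula. The parameters of $T$ then maximise a separate part of $\ell$. Exchange the two sides and place the failures at $L\tau_j/\lambda$. Lemma A1.4 and the three steps apply to that part without further change. ∎

### A2.4 Proof of Corollary 4.1

Lemma A1.5 remains true for the AIC estimator with $f^\dagger$ of degrees $(M,M)$. Indeed, the penalties differ by at most $K\le Kn\varepsilon$. Take $e^\dagger=0$ and $f^\dagger(0)=\lambda(1-\lambda)(M+1)$.

No other pair of degrees in the grid reaches this height. The equality $g(t)=M+1$ forces $t=0$, because $g<H\le M+1$ wherever $t>0$ and $g(t)>0$. Continuity then forces both degrees to equal $M$. By compactness, the heights available to the other pairs stay a fixed amount below $f^\dagger(0)$.

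Lemma A1.5(ii) therefore shows that AIC selects $(M,M)$ whenever $\varepsilon$ and $R/\hat\sigma$ are small. In that case Theorem 4.1(ii) bounds $\hat\beta$, and otherwise Lemma A1.5(i) does. This proves the lower bound on $k^*$.

For the upper bound, use the contamination of Section A2.3 for the pair $(M,M)$. By Lemma A1.4, $\hat\sigma\to\infty$ for every pair of degrees. Hence $(M,M)$ is eventually selected, and its estimator diverges. ∎

### A2.5 Proof of Theorem 5.1

Part (i) follows from Lemma A1.4 and the bound
$$\hat Q(\tau'|x)-\hat Q(\tau|x)\ge\hat\sigma(\tau'-\tau)/\sup\hat f .$$

For (ii), rescale $L$ so that the outlier lies at $-Ln_u/(1-\lambda)$. We use the notation of Section A2.3 with $k=0$. Since $\hat\beta$ is bounded, (A2.3) shows that every limit point $(s,\tilde P)$ of the fitted values maximises
$$n_u(\log s-s)+(n_u-1)\log\tilde P(0)^2+\log\tilde P(sn_u)^2 .$$
Comparison with $(1,P^*)$, using (A2.4), gives $n\min(d,d^2)\le K\log n+K\log(1+d)$. So $d$ is small.

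Near $(1,P^*)$, the term $\log\tilde P(sn_u)^2$ is Lipschitz with constant $K$, because the leading coefficient of $P^*$ is nonzero. A second use of (A2.4) gives $nd^2\le Kd$. Hence $d\le K/n$, and
$$\nu-P(0)^2=\nu-\tilde P(0)^2\le K/n^2 .$$
By (A1.1) with $N=\nu$, both $g'(0)/g(0)$ and $\tilde g'(0)/\tilde g(0)$ equal $-\nu+O(1/n)$.

All unreplaced residuals tend to zero. Eventually, therefore, those with $\hat e_i\ne0$ satisfy the following relations up to errors $O(1/n)$:
$$(\log\hat f)'(\hat e_i)=-\nu\{\lambda-I(\hat e_i<0)\},\qquad(\log\hat S)'(\hat e_i)=-\nu\lambda,\qquad(\kappa_i\circ\hat F)'(\hat e_i)=\nu\lambda(1-\lambda)\kappa_i'(\lambda).$$
The last two also hold when $\hat e_i=0$. The outlier, and the at most $p+1$ failures with zero residual, have one-sided derivatives bounded by $K$.

For a unit vector $v$, the one-sided derivative of $\ell$ with respect to $\beta$ in direction $v$, multiplied by $\hat\sigma$, is thus
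$$-\nu\sum_{i=1}^n x_i^\top v\,\big\{I(y_i\le x_i^\top\hat\beta,\ \delta_i=1)-\lambda+\lambda(1-\lambda)\kappa_i'(\lambda)\big\}+O(1).$$
This is at most zero for every $v$, which proves (5.1). ∎

## References

Bottai, M. and Zhang, J. (2010). Laplace regression with censored data. *Biometrical Journal* 52, 487–503.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

D'Haen, M., Van Keilegom, I. and Verhasselt, A. (2024). Quantile regression under dependent censoring with unknown association. arXiv:2410.05069.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association* 87, 143–148.

Gallant, A. R. and Nychka, D. W. (1987). Semi-nonparametric maximum likelihood estimation. *Econometrica* 55, 363–390.

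Han, D., Kobayashi, G. and Sugasawa, S. (2026). Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1195–1214.

Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location–scale mixtures. *Annals of Statistics* 32, 1313–1340.

Koenker, R. (2011). Letter to the editor on "Laplace regression with censored data". *Biometrical Journal* 53.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Kreiss, A. and Van Keilegom, I. Manuscript on censored quantile regression with Laguerre polynomials, as cited in D'Haen et al. (2024).

Loomis, L. H. (1946). A note on the Hilbert transform. *Bulletin of the American Mathematical Society* 52, 1082–1086.

Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Annals of Statistics* 27, 1164–1177.

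Peng, L. and Fine, J. P. (2009). Competing risks quantile regression. *Journal of the American Statistical Association* 104, 1440–1453.

Rawat, N., Yadav, R. and Prajapati, D. (2026). A Bayesian scale-mixture power-asymmetric model for quantile regression with an application to tail-risk forecasting. arXiv:2611.36600.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
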